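\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\aacbrp}{\mbox{AA-CBR-$\mathcal{P}$}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\geqall}{\succcurlyeq_{[1:n]}}
\newcommand{\pot}[1]{\rightsquigarrow^{p}_{#1}}

\title{A Short Proof that Regular \aacbrp\ Follows Unanimous Preferred Cases\\(with Appendix)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Preference-Based Abstract Argumentation for Case-Based Reasoning} (\aacbrp) is a binary classifier that compares the cases of a finite casebase by a ranked sequence of preorders. Its main guarantee, due to Gould et al., concerns the regular variant and a coherent casebase: when the preferred cases share an outcome, that outcome is predicted. The original proof combines an induction on the stages of the grounded extension, an acyclicity result and Dung's theorem on well-founded frameworks. We replace all three by one short extremal argument, which shows that the grounded extension attacks every case with the other outcome. The argument does not use coherence, so the guarantee for the regular variant holds for every finite casebase.
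\end{abstract}

\section{Introduction}

\emph{Abstract argumentation} decides which arguments to accept from the attacks between them~\cite{dung}. \emph{Abstract Argumentation for Case-Based Reasoning} (AA-CBR) turns this into a binary classifier: past cases with opposite outcomes attack one another, and the prediction depends on whether a default case survives~\cite{cst}. Gould, Paulino-Passos, Dadhania, Williams and Toni~\cite{gould} extended the classifier to \aacbrp, in which a user ranks several ways of comparing cases.

Their main theorem~\cite[Theorem~3]{gould} says that the regular variant of the model respects this ranking. Among the cases nearest to a new case, the ranking singles out the \emph{preferred} ones. If these agree, and the casebase is finite and coherent, then their outcome is the prediction.

However, the original proof is indirect. It first shows that no case with the other outcome is accepted. This is too weak to defend the default case, whose attackers must be \emph{attacked} by accepted arguments. A second argument, through acyclicity and stable extensions, is needed to close the gap. We prove the stronger statement from the outset, which turns out to be easier. For regular \aacbrp\ with a finite casebase, we contribute:
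\begin{itemize}
\item A self-contained proof of the preferred cases theorem by a single maximal counterexample.
\item The removal of the coherence hypothesis from that theorem and from the nearest cases theorem~\cite[Theorem~2]{gould}.
\item An explicit description of the grounded extension whenever the preferred cases agree.
\end{itemize}

Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:motivations} explains why we avoid acyclicity. Section~\ref{sec:results} states the results, which are proved in Appendix~\ref{sec:proofs}. Section~\ref{sec:related} compares our proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Abstract Argumentation}

An \emph{argumentation framework} (AF)~\cite{dung} consists of a set of arguments, here always finite, and a binary relation of \emph{attack} on it. A set $E$ of arguments \emph{attacks} $\alpha$ if one of its members does, and \emph{defends} $\alpha$ if it attacks every attacker of $\alpha$. Let $G_0$ consist of the unattacked arguments and $G_{k+1}$ of those defended by $G_k$. The \emph{grounded extension} is $\G=\bigcup_k G_k$. We use only its two basic properties:\footnote{Both are standard~\cite{dung}. The sets $G_k$ increase, so $\G=G_k=G_{k+1}$ for large $k$, which gives (G1). For (G2), $G_0$ has no internal attack. If $\alpha$ attacks $\beta$ within $G_{k+1}$, then some $\gamma\in G_k$ attacks $\alpha$ and $G_k$ attacks $\gamma$, so $G_k$ already has an internal attack.}
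\begin{itemize}
\item[(G1)] $\G$ contains each argument that it defends.
\item[(G2)] $\G$ attacks none of its own members.
\end{itemize}

\subsection{Regular \aacbrp}

The definitions in this subsection are those of~\cite{gould}, specialised to the regular variant.

Fix a set $X$ of \emph{characterisations} and a sequence $\mathcal{P}=\langle\succcurlyeq_1,\dots,\succcurlyeq_n\rangle$ of preorders on $X$. Write $\succ_i$ and $=_i$ for the strict and symmetric parts of $\succcurlyeq_i$. A subscript $[j:k]$ means that a relation holds at every index from $j$ to $k$, which is vacuous if $k<j$.

There are two \emph{outcomes}, $\delta$ and $\bar\delta$, and a \emph{casebase} is a finite set $D\subseteq X\times\{\delta,\bar\delta\}$. The \emph{default case} is $(x_\delta,\delta)$, where regularity requires $x\geqall x_\delta$ for all $x\in X$. By a \emph{case} we mean an element $\alpha=(x_\alpha,y_\alpha)$ of $D\cup\{(x_\delta,\delta)\}$. Cases $\alpha$ and $\beta$ are \emph{equivalent} if $x_\alpha=_{[1:n]}x_\beta$, and $D$ is \emph{coherent} if equivalent members of $D$ always share an outcome.

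The \emph{new case} $N$ is a separate, unlabelled argument with characterisation $x_N\in X$. A case $\alpha$ is \emph{relevant} if $x_N\geqall x_\alpha$. In particular, the default case is relevant.

\begin{definition}[Potential Attacks and Blockers]
\label{def:blockers}
For cases $\alpha$ and $\beta$, write $\alpha\pot{i}\beta$ if
\[
y_\alpha\neq y_\beta,\qquad x_\alpha=_{[1:i-1]}x_\beta\qquad\text{and}\qquad x_\alpha\succ_i x_\beta .
\]
A \emph{blocker} of this potential attack is a case $\gamma$ with $y_\gamma=y_\alpha$ and $x_\alpha\geqall x_\gamma$ such that
\begin{itemize}
\item[(a)] $\gamma\pot{i}\beta$, and $x_\alpha\succ_l x_\gamma$ for some $l\geq i$; or
\item[(b)] $\gamma\pot{i}\beta$ fails, and $\gamma\pot{l}\beta$ for some $l>i$.
\end{itemize}
\end{definition}

\begin{definition}[Regular \aacbrp]
The arguments of the AF are $N$ and the cases. The attacks are exactly the following:
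\begin{enumerate}
\item $\alpha$ attacks $\beta$ if there is a potential attack $\alpha\pot{i}\beta$ with no blocker;
\item equivalent cases with different outcomes attack each other;
\item $N$ attacks each case that is not relevant.
\end{enumerate}
The \emph{prediction} for $N$ is $\delta$ if $(x_\delta,\delta)\in\G$, and $\bar\delta$ if not.
\end{definition}

Nothing attacks $N$, so $N\in\G$.

\section{Motivations}
\label{sec:motivations}

Suppose that all preferred cases have outcome $y$. The proof in~\cite[Appendix~A]{gould} has three parts:
\begin{enumerate}
\item By induction on $k$, every case in $G_k$ has outcome $y$.
\item By coherence, the AF is acyclic~\cite[Proposition~1]{gould}.
\item In a finite acyclic AF, $\G$ is \emph{stable}: it attacks every argument outside it~\cite[Theorem~30]{dung}.
\end{enumerate}
The first part settles $y=\bar\delta$, and the other two serve only to settle $y=\delta$. They establish a property of the whole AF that the conclusion does not need, and that can fail.

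\begin{example}
\label{ex:cycle}
Let $X$ consist of the subsets of $\{a\}$, let $\mathcal{P}=\langle\supseteq\rangle$, and let $x_N=\{a\}$. Take the default case $C_0=(\emptyset,-)$, and let $D$ consist of $C_1=(\emptyset,+)$ and $C_2=(\{a\},-)$. Then $D$ is coherent, yet $C_0$ and $C_1$ attack each other. The cycle does no harm: $C_2$ is unattacked and attacks $C_1$, so $\G=\{N,C_2,C_0\}$ and the prediction is the outcome of $C_2$.
\end{example}

Thus the acyclicity result needs coherence to be read as including the default case. Our proof needs coherence in neither sense.

\section{Nearest and Preferred Cases}
\label{sec:results}

Potential attacks and preferred cases are governed by the same order.

\begin{definition}[Lexicographic Order]
A case $\alpha$ is \emph{above} a case $\beta$, written $\alpha\gg\beta$, if $x_\alpha=_{[1:i-1]}x_\beta$ and $x_\alpha\succ_i x_\beta$ for some $i$.
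\end{definition}

This is a strict partial order: it is irreflexive, and if $i$ witnesses $\alpha\gg\beta$ and $j$ witnesses $\beta\gg\gamma$, then $\min(i,j)$ witnesses $\alpha\gg\gamma$. It does not distinguish equivalent cases. Also,
\begin{equation}
\label{eq:lex}
x_\alpha\geqall x_\beta\ \text{ and }\ x_\alpha\succ_l x_\beta\text{ for some }l
\quad\Longrightarrow\quad \alpha\gg\beta,
\end{equation}
since the least such $l$ is a witness.

\begin{definition}[Nearest and Preferred Cases~\cite{gould}]
\label{def:preferred}
A relevant case $\alpha$ is \emph{nearest} if no relevant $\beta\in D$ has both $x_\beta\geqall x_\alpha$ and $x_\beta\succ_l x_\alpha$ for some $l$. A nearest case is \emph{preferred} if no nearest case is above it.
\end{definition}

The next two results are Theorems~2 and~3 of~\cite{gould} without the coherence hypothesis.

\begin{theorem}
\label{thm:nearest}
Let $D$ be any finite casebase. If all nearest cases have outcome $y$, then regular \aacbrp\ predicts $y$.
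\end{theorem}

It is enough for the preferred cases to agree. This is the main theorem.

\begin{theorem}
\label{thm:preferred}
Let $D$ be any finite casebase. If all preferred cases have outcome $y$, then regular \aacbrp\ predicts $y$.
\end{theorem}

The proof looks at a highest case with the other outcome that $\G$ fails to attack. Among the relevant cases above it with outcome $y$, a lowest one both attacks it and belongs to $\G$, which is a contradiction. The same argument determines all of $\G$.

\begin{corollary}
\label{cor:extension}
Under the hypotheses of Theorem~\ref{thm:preferred}, $\G$ consists of $N$ and the relevant cases with outcome $y$, and $\G$ is stable.
\end{corollary}

\begin{example}
Let characterisations be pairs of feature sets, with $\succcurlyeq_1$ and $\succcurlyeq_2$ comparing the first and second components by $\supseteq$. Take the default case $C_0=(\emptyset,\emptyset,-)$ and the incoherent casebase
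\[
C_1=(\emptyset,\{a\},+),\qquad C_2=(\emptyset,\{a\},-),\qquad C_3=(\{d\},\emptyset,-).
\]
For $x_N=(\{d\},\{a\})$, all three members of the casebase are nearest, and they disagree. Only $C_3$ is preferred, so the prediction is $-$ and $\G=\{N,C_0,C_2,C_3\}$.
\end{example}

\section{Related Work and Discussion}
\label{sec:related}

\v{C}yras, Satoh and Toni~\cite[Proposition~2]{cst} showed that AA-CBR on sets of features follows a unique nearest case. Paulino-Passos and Toni extended this to unanimous nearest cases in regular AA-CBR with an arbitrary partial order (\cite[Theorem~7]{pt20} and \cite[Theorem~26]{pt21}). Gould et al.~\cite{gould} adapted the latter proof to preferred cases. All these results assume coherence, and the proofs in~\cite{pt20,gould} follow the plan in Section~\ref{sec:motivations}. We know of no other proof of the preferred cases theorem.

Several of our ingredients come from this work. Obtaining an actual attacker as a minimal potential attacker is a step of~\cite{pt20}, as is the closing defence of the default case. The order $\gg$ and the reason for its transitivity appear, for nearest cases, in the proof of~\cite[Theorem~2]{gould}. Arguing from an extremal counterexample is the usual well-founded induction, which also underlies~\cite[Theorem~30]{dung}.

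Our contribution is the choice of statement to which this induction is applied: \emph{$\G$ attacks every case whose outcome is not $y$}. This statement for the higher cases is exactly what puts the next attacker into $\G$, and for all cases it settles both values of $y$. The three parts listed in Section~\ref{sec:motivations} are therefore no longer needed. There is no base case or inductive step on the sets $G_k$, no analysis of paths of attacks, and no appeal to stability, which becomes a consequence. Mutual attacks need no separate treatment, because a case equivalent to one above $\beta$ is itself above~$\beta$.

\section{Conclusion}
\label{sec:conclusion}

We have shown by one extremal argument that regular \aacbrp\ follows its preferred cases whenever they agree, for any finite casebase, coherent or not. Our results do not determine the prediction when the preferred cases disagree. Whether the argument extends to a preference-based version of supported AA-CBR~\cite{supported} is a question for future work.

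\appendix

\section{Theorem Proofs}
\label{sec:proofs}

Throughout, \emph{maximal} and \emph{minimal} refer to the strict partial order $\gg$ on the finite set of cases.

\subsection{Proof of Theorem~\ref{thm:preferred}}

\begin{proof}
Call a case \emph{dissenting} if its outcome is not $y$. We claim that $\G$ attacks every dissenting case. Suppose not, and let $\beta$ be maximal among the dissenting cases that $\G$ does not attack. Since $N\in\G$, the case $\beta$ is relevant.

Take a maximal relevant case equal to or above $\beta$. It is preferred by~\eqref{eq:lex} and Definition~\ref{def:preferred}, so it has outcome $y$ and is not $\beta$. We may therefore choose $\alpha$ minimal among the relevant cases above $\beta$ with outcome $y$.

\begin{enumerate}
\item \emph{$\alpha$ attacks $\beta$.} We have $\alpha\pot{i}\beta$ for some $i$. By Definition~\ref{def:blockers}, a blocker $\gamma$ would have outcome $y$, lie above $\beta$, and be relevant, as $x_N\geqall x_\alpha\geqall x_\gamma$. Condition~(a) gives $x_\alpha\succ_l x_\gamma$, and condition~(b) gives $x_\alpha\succ_i x_\beta=_i x_\gamma$. Either way $\alpha\gg\gamma$ by~\eqref{eq:lex}, contrary to the minimality of $\alpha$.

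\item \emph{$\alpha\in\G$.} As $\alpha$ is relevant, each of its attackers is a dissenting case above or equivalent to $\alpha$, and hence above $\beta$. By the maximality of $\beta$, $\G$ attacks them all. So $\alpha\in\G$ by (G1).
\end{enumerate}

Thus $\G$ attacks $\beta$. This contradiction proves the claim.

If $y=\bar\delta$, then $\G$ attacks the default case, which is therefore outside $\G$ by (G2). If $y=\delta$, then the default case, being relevant, has only dissenting attackers, so it is in $\G$ by (G1). Either way the prediction is $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nearest}}

\begin{proof}
Every preferred case is nearest, so Theorem~\ref{thm:preferred} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:extension}}

\begin{proof}
By the claim in the proof of Theorem~\ref{thm:preferred}, and because $N\in\G$, the set $\G$ attacks every case that is dissenting or not relevant. These cases lie outside $\G$ by (G2). Each remaining case has only dissenting attackers, so it lies in $\G$ by (G1).
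\end{proof}

\end{document}
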